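\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sco}{\dot{\boldsymbol{\ell}}}
\newcommand{\itE}{\mathcal{E}}
\newcommand{\itF}{\mathcal{F}}
\newcommand{\itG}{\mathcal{G}}
\newcommand{\itH}{\mathcal{H}}
\newcommand{\itI}{\mathcal{I}}
\newcommand{\itJ}{\mathcal{J}}
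\newcommand{\itK}{\mathcal{K}}
\newcommand{\itL}{\mathcal{L}}
\newcommand{\itN}{\mathcal{N}}
\newcommand{\itP}{\mathcal{P}}
\newcommand{\itT}{\mathcal{T}}
\newcommand{\itU}{\mathcal{U}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\ave}{ave}

\begin{document}

\title{Asymptotically minimax robust intervals with finite--sample coverage in monotone generalized partly linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on a regression coefficient in a generalized partly linear model with a nondecreasing nonparametric component, when each observation is a gross error with probability at most a known $\epsilon_n$. The Euclidean parameter lies in a known compact set. No smoothness is asked of the monotone component or of the law of the covariates. We construct a randomized interval whose two one--sided error probabilities are at most $\alpha$ in finite samples, for every design and every contaminating law. For regular response families, under an identifiability and a moment condition, and for any sequence $\epsilon_n\to0$, its half--length attains the local asymptotic minimax bound for Huber's over-- and undershoot criterion, constant included. The bound is the infimum of $z_\alpha\|\psi\|_2/\sqrt n+\epsilon_n\osc(\psi)/2$ over semiparametric influence functions $\psi$. We also obtain a distribution--free version for partly linear regression, which is minimax in its own model at positive error densities with finite Fisher information. With log--Gamma errors and conditionally symmetric carriers, this version is asymptotically as short as the best interval that knows the error law.
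\end{abstract}

\section{Introduction}\label{intro}

In a generalized partly linear model, the law of a real response $y$ depends on carriers $\bx\in\real^p$ and on a regressor $t\in\real$ through a predictor that is linear in $\bx$ only. We are concerned with the isotonic version,
\begin{equation}
y\,|\,(\bx,t)\sim f\big(\cdot\,;\,\bx\tr\bbe+\eta(t),\kappa\big),\qquad \eta \text{ nondecreasing}. \tag{G}
\end{equation}
Here $f$ is a known family of densities with respect to a measure $\mu$, and $\kappa\in\real^q$, $q\ge0$, is a nuisance parameter such as the logarithm of a scale or of a shape. We also treat a distribution--free counterpart,
\begin{equation}
y=\bx\tr\bbe+r,\qquad \prob(r\le a\,|\,\bx,t)=F_t(a),\qquad F_t(a)\text{ nonincreasing in } t. \tag{D}
\end{equation}
It contains the partly linear isotonic regression $r=\eta(t)+u$ with independent errors $u$ of any law. In both models the law $G$ of $(\bx,t)$ is unknown. If $P$ is the resulting law of $(y,\bx,t)$, the data are a sample of size $n$ from a member of the gross--error neighbourhood
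\[
\itN(P)=\{(1-\epsilon_n)P+\epsilon_nH:\ H\text{ arbitrary}\}.
\]
Thus responses and covariates may both be contaminated.

For clean data, root--$n$ inference on $\bbe$ under monotonicity was developed by Huang (2002), Cheng (2009) and Lu (2010), with smoothness conditions on $\eta$ and on the regression of $\bx$ on $t$. Robust procedures were given by Boente \textsl{et al.} (2006) without the order constraint and by Du \textsl{et al.} (2013) with it. Our starting point is the work of Boente \textsl{et al.} (2018), who combine monotone splines, a bounded function of the deviance and a weight on the carriers, and who prove consistency and rates of convergence for smooth $\eta$. The theorems in these papers describe the estimators at the uncontaminated model. They leave open how accurately $\bbe$ can be determined once outliers are present, and which compromise between efficiency and resistance achieves that accuracy.

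In parametric models the answer is classical. Huber (1968) found the location estimator with the smallest error margin for prescribed probabilities of overshooting and undershooting. Huber--Carol (1970), Rieder (1980, 1994) and Bickel (1984) built the asymptotic theory for $\epsilon_n$ of order $n^{-1/2}$. Stefanski \textsl{et al.} (1986) and K\"unsch \textsl{et al.} (1989) derived optimally bounded scores for generalized linear models. With an infinite--dimensional nuisance parameter, Shen (1995) studied the variational problem for bounded influence functions; see also Rieder (2014). We know of no result showing that its value can be attained under contamination in a model with an unknown monotone function. Regarding finite--sample guarantees, the closest work is that of Hore \textsl{et al.} (2025), who test conditional independence, for clean data, under the stochastic ordering in (D).

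Two obstacles stand in the way. First, the usual analysis of an orthogonal score needs the squared $L_2$ error of an estimator of $\eta$ to be negligible; see Chernozhukov \textsl{et al.} (2018). Under contamination no estimator has this property uniformly. Indeed, if $t$ is uniform on $[0,1]$, moving a jump of $\eta$ by $\epsilon_n$ yields two laws whose neighbourhoods intersect. The quadratic remainder is then of order $\epsilon_n$, like the bias to be minimized. Second, the optimal score depends on the law of $\bx$ given $t$, which cannot be estimated at any rate without further assumptions.

We show that monotonicity overcomes both obstacles. Suppose that $\epsilon_n$ is known and that the Euclidean parameter lies in a known compact set. In each of the two models we construct one interval with guaranteed coverage for all parameters, designs and contaminations. At every regular, identifiable point of the model, and however slowly or quickly $\epsilon_n$ tends to zero, its half--length is asymptotically at most
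\begin{equation}\label{eq:R}
R_n=\inf_\psi\Big\{\frac{z_\alpha}{\sqrt n}\,\|\psi\|_2+\frac{\epsilon_n}{2}\,\osc(\psi)\Big\},
\end{equation}
where $\psi$ ranges over the semiparametric influence functions. We also prove that no estimator has a smaller error margin, uniformly near such a point.

Section \ref{proposal} defines the intervals and Section \ref{results} states their coverage and optimality. Section \ref{gamma} solves \eqref{eq:R} in a log--Gamma setting and compares the solution with scores of the usual weighted form. Section \ref{final} discusses limitations. The lower bound and the facts about influence functions are proved in Appendix A, and the results on the intervals in Appendix B.

\section{The robust intervals}\label{proposal}

In model (G), write $\bxi=(\bbe,\kappa)$ and $\theta=(\bxi,\eta)$. In model (D), write $\bxi=\bbe$, $q=0$ and $\theta=(\bxi,(F_t))$. Throughout, $\bxi$ belongs to a known compact set $\Xi$, whereas the monotone component is subject to no bound. The target is $\bc\tr\bxi$ for a given $\bc\ne\mathbf 0$.

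Fix $0<\alpha<1/2$ and $n\ge3$. Let $\Phi$ be the standard normal distribution function, $z_a=\Phi^{-1}(1-a)$, $\varphi(r)=1/(1+e^{-r})$ and $[s]_k=\max\{-k,\min(s,k)\}$. Put
\[
\delta_n=n^{-1/2}+\epsilon_n,\qquad \alpha_n=\frac{\alpha}{4\log n},\qquad \alpha'=\alpha-2\alpha_n ,
\]
and let $m_n$ be the least integer that a binomial $(n,\epsilon_n)$ variable exceeds with probability at most $\alpha_n$. Chebyshev's inequality gives
\begin{equation}\label{eq:mn}
m_n/n\le\epsilon_n+\sqrt{\epsilon_n/(n\alpha_n)}=\epsilon_n+o(\delta_n).
\end{equation}
Relabel the observations so that $t_1\le\dots\le t_n$, breaking ties by the original index. The symbols $\esp_\theta$ and $\var_\theta$ refer to the law that $\theta$ assigns to $y_i$ at the observed $(\bx_i,t_i)$, whether or not $i$ is an outlier.

\subsection{A preliminary confidence set}

Assign each index independently to a pilot set $\itP$, with probability $\pi_n=\min(1/2,\delta_n^{0.01})$. A \textsl{window} is a set $W=\{i:\ i_1\le i\le i_2,\ \|\bx_i\|\le M\}$ for some $i_1,i_2,M$. There are at most $n^3$ nonempty windows. We use a finite family $\itG_n$ of functions $g(y,\bx)$ with values in $[-1,1]$.
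\begin{itemize}
\item In model (G), it consists of $\ind\{y\in A\}$, for a fixed set $A$ (see \textbf{C2} below), and of the indicators
\[
\ind\{f(y;\bx\tr\bbe'+e',\kappa')>f(y;\bx\tr\bbe''+e'',\kappa'')\},
\]
where $(\bxi',e')$ and $(\bxi'',e'')$ run over a minimal $1/n$--net of $\Xi\times[-n,n]$.
\item In model (D), it consists of
\[
\ind\{y-\bx\tr\bb\le a\},\qquad \varphi(y-\bx\tr\bb),\qquad [x_j/M]_1\,\varphi(y-\bx\tr\bb),
\]
with $\bb$ in a minimal $1/n$--net of $\Xi$, $a\in n^{-1}\mathbb Z\cap[-n,n]$, $j\le p$ and $M\in\{1,\dots,n\}$.
\end{itemize}
Let $\lambda_n=2\log(2n^3|\itG_n|/\alpha_n)$, which is $O(\log n)$. Define $\itK_n$ as the set of all $\theta$ for which there is a set $O$ of at most $m_n$ indices such that
\begin{equation}\label{eq:K}
\Big|\sum_{i\in (W\cap\itP)\setminus O}\big\{g(y_i,\bx_i)-\esp_\theta\, g(y_i,\bx_i)\big\}\Big|\le\sqrt{\lambda_n|W\cap\itP|}
\end{equation}
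for every window $W$ and every $g\in\itG_n$.

\subsection{Selection of the scores}

Consider statistics $T=T_0+\sum_{i\notin\itP}\psi_i(y_i)$, with a constant $T_0$ and bounded functions $\psi_i$. Their largest bias, variance and sensitivities over $\itK_n$ are
\[
B=\sup_{\theta\in\itK_n}\Big|T_0+\sum_{i\notin\itP}\esp_\theta\psi_i(y_i)-\bc\tr\bxi\Big|,\qquad
s^2=\sup_{\theta\in\itK_n}\sum_{i\notin\itP}\var_\theta\psi_i(y_i),
\]
\[
b^{\pm}=\sup_{\theta\in\itK_n}\ \sup_{i\notin\itP}\ \sup_y\ \pm\{\psi_i(y)-\esp_\theta\psi_i(y_i)\},
\]
where empty suprema are zero. Choose $T_0$ and the $\psi_i$ to minimize, up to $1/n$, the convex functional
\begin{equation}\label{eq:L}
\itL=B+z_{\alpha'}s+\Big\{\frac{m_n}2+3(\alpha')^{-3/2}\Big\}(b^++b^-),
\end{equation}
and call $\itL_n$ the value obtained. This choice involves only the covariates and the pilot responses. The proposed interval is
\[
\big[\widehat T_n-\itL_n,\ \widehat T_n+\itL_n\big],\qquad \widehat T_n=T-\frac{m_n}2(b^+-b^-).
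\]

\begin{remark}
Several ingredients are borrowed. Optimizing an additive statistic against its largest bias is the approach of Donoho (1994) and of Armstrong and Koles\'ar (2018). Restricting a nuisance parameter to a preliminary confidence set is due to Berger and Boos (1994). Condition \eqref{eq:K} combines the sets of Yatracos (1985) with a multiresolution criterion as in Davies and Kovac (2001). The aim of joining finite--sample validity with asymptotic efficiency goes back to Romano and Wolf (2000).
\end{remark}

\begin{remark}
To make the choice measurable, one may search the countable class of step functions with rational breakpoints and values, with $T_0$ rational. The suprema above are then universally measurable. Nothing below is affected, because for each $n$ the functions built in Appendix B can be approximated within this class with an arbitrarily small increase of $\itL$. In model (G) the approximation is in $L_2$, uniformly over a compact set of densities and without enlarging the range. In model (D) it is uniform.
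\end{remark}

\section{Coverage and optimality}\label{results}

We write $\prob_Q$ for probabilities when the sample is drawn from $Q$, the random choice of $\itP$ included.

\subsection{Coverage}

\begin{theorem}\label{thm:cover}
In either model, for every $n\ge3$, every $\theta$ with $\bxi\in\Xi$, every design law $G$ and every $Q\in\itN(P)$,
\[
\prob_Q(\widehat T_n-\itL_n>\bc\tr\bxi)\le\alpha\qquad\text{and}\qquad \prob_Q(\widehat T_n+\itL_n<\bc\tr\bxi)\le\alpha .
\]
\end{theorem}

\begin{remark}
Qualitative smoothness could not replace monotonicity here, for a reason akin to the hardness result of Shah and Peters (2020). Suppose that an interval has coverage $1-2\alpha$ in model (G) for all designs and all $C^\infty$ functions $\eta$. Let $P_0$ have parameters $(\bbe_0,\kappa_0,\eta_0,G_0)$, with $t$ atomless, and let $(\bbe,\kappa_0)\in\Xi$. Draw $N$ points $(\bx_j,t_j)$ from $G_0$ and use their empirical law as the design. Some smooth $\eta$ satisfies $\eta(t_j)=\eta_0(t_j)+\bx_j\tr(\bbe_0-\bbe)$ for all $j$. Averaged over the $N$ points, the law of the sample under $(\bbe,\kappa_0,\eta)$ is within $n^2/N$ of $P_0^n$ in total variation. Letting $N\to\infty$, we see that under $P_0$ the interval contains $\bc\tr(\bbe,\kappa_0)$ with probability at least $1-2\alpha$, whatever $\bbe$ is.
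\end{remark}

\subsection{The minimax length}

Fix a law $P_0$ in the model, with Euclidean parameter $\bxi_0$ and design $G_0$. From now on $\esp$ and $\|\cdot\|_2$ refer to $P_0$. We use the following assumptions, of which \textbf{C1} to \textbf{C3} concern model (G) and \textbf{C4} concerns model (D).

\begin{itemize}
\item[\textbf{C0.}] The point $\bxi_0$ is interior to $\Xi$. For no $\ba\ne\mathbf0$ is $\ba\tr\bx$ almost surely a function of $t$.
\item[\textbf{C1.}] The map $(v,\kappa)\mapsto f^{1/2}(\cdot\,;v,\kappa)$ from $\real^{1+q}$ to $L_2(\mu)$ is injective and twice continuously differentiable. The Fisher information $I(v,\kappa)$ is nonsingular.
\item[\textbf{C2.}] The probability $\int_Af(y;v,\kappa)\,d\mu(y)$ lies in $(0,1)$. It tends to $0$ as $v\to-\infty$ and to $1$ as $v\to\infty$, uniformly for bounded $\kappa$.
\item[\textbf{C3.}] For some $\zeta>0$, we have $\esp\{(1+\|\bx\|^2)\sup\|I(v,\kappa)\|\}<\infty$. The supremum is over $|v-\bx\tr\bbe_0-\eta_0(t)|\le\zeta(1+\|\bx\|)$ and $\|\kappa-\kappa_0\|\le\zeta$.
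\item[\textbf{C4.}] Under $P_0$, $\esp\|\bx\|^2<\infty$ and $r=\eta_0(t)+u$, with $\eta_0$ nondecreasing and $u$ independent of $(\bx,t)$. The density $f_0$ of $u$ is positive and absolutely continuous, with finite Fisher information.
\end{itemize}

In model (G), let $S$ and $S_\kappa$ be the scores for $v$ and $\kappa$ at $P_0$, and put
\[
\sco=(S\bx,S_\kappa),\qquad \itH=\{\psi\in L_2(P_0):\ \esp(\psi|\bx,t)=0,\ \esp(\psi S|t)=0\}.
\]
In model (D), let $S=-f_0'(u)/f_0(u)$, and put
\[
\sco=S\bx,\qquad \itH=\{\psi\in L_2(P_0):\ \esp(\psi|\bx,t)=0,\ \esp(\psi|r,t)=0\}.
\]
In both cases $S$ and $\sco$ are square integrable, and $\esp(\psi S|t)=0$ for $\psi\in\itH$. The \textsl{influence functions} for $\bc\tr\bxi$ form the set
\[
\itH_{\bc}=\{\psi\in\itH:\ \esp(\psi\sco)=\bc\}.
\]
We define $R_n$ by \eqref{eq:R}, with $\psi\in\itH_{\bc}$, $\osc(\psi)=\operatorname{ess\,sup}\psi-\operatorname{ess\,inf}\psi$ and $0\cdot\infty=0$. By Lemma \ref{lem:tame}, $R_n$ is of exact order $\delta_n$.

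Let $\itU(\gamma)$ be the set of laws of the model with $\|\bxi-\bxi_0\|\le\gamma$, $G\ll G_0$, $\|dG/dG_0-1\|_\infty\le\gamma$ and $\|\eta-\eta_0\|_\infty\le\gamma$. In model (D) the last condition means that every quantile of every $F_t$ is within $\gamma$ of its value under $P_0$.

\begin{theorem}\label{thm:main}
Assume \textbf{C0} to \textbf{C3} in model (G), or \textbf{C0} and \textbf{C4} in model (D). Let $\epsilon_n\to0$, and let $\gamma_n\to0$ with $\gamma_n/\delta_n\to\infty$. Suprema below are over $P\in\itU(\gamma_n)$ and $Q\in\itN(P)$.
\begin{itemize}
\item[a)] For every $\lambda>1$, we have $\sup\prob_Q(\itL_n>\lambda R_n)\to0$.
\item[b)] For every $0<\lambda<1$ and every sequence of possibly randomized estimators $T_n$,
\[
\liminf_{n\to\infty}\ \sup\ \max\big\{\prob_Q(T_n>\bc\tr\bxi+\lambda R_n),\ \prob_Q(T_n<\bc\tr\bxi-\lambda R_n)\big\}\ge\Phi(-\lambda z_\alpha)>\alpha .
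\]
\end{itemize}
\end{theorem}

Hence $R_n$ is the asymptotic minimax error margin in the sense of Huber (1968), and $\widehat T_n$ attains it without any knowledge of $P_0$. Applying b) to midpoints, we see that no interval with one--sided errors at most $\alpha$ can have half--length below $\lambda R_n$, $\lambda<1$, with probability tending to one uniformly.

\begin{remark}
Assumption \textbf{C0} is the usual identifiability requirement. Assumptions \textbf{C1} and \textbf{C2} hold for the logistic, probit and Poisson models, for normal errors with unknown scale and for log--Gamma errors with unknown shape. In all of these except the Poisson model, \textbf{C3} follows from $\esp\|\bx\|^2<\infty$. The function $\eta_0$ may have jumps and flat stretches and may be unbounded. The law of $t$ may have atoms, and the law of $\bx$ given $t$ need only be measurable in $t$.
\end{remark}

\begin{remark}
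If $\sqrt n\,\epsilon_n\to0$, then $R_n$ is equivalent to the half--length of the Wald interval of a semiparametrically efficient estimator. If $\sqrt n\,\epsilon_n\to\infty$, it is equivalent to $\epsilon_n\inf\osc(\psi)/2$, and only the bias matters. The definition of $R_n$ does not involve the order constraint, even when $\eta_0$ is constant. This agrees with the findings of Tripathi (2000) for clean data. The role of monotonicity is to make the bound attainable.
\end{remark}

\section{The log--Gamma regression model}\label{gamma}

Let $y=\bx\tr\bbe+\eta(t)+u$, where $e^u$ has a Gamma law with mean one and shape $e^{\kappa}$. This is the main example of Boente \textsl{et al.} (2018). Here $S=e^{\kappa_0}(e^u-1)$, which is asymmetric and unbounded. We assume \textbf{C0} and $\esp\|\bx\|^2<\infty$, and put $\widetilde\bx=\bx-\esp(\bx|t)$.

Theorem \ref{thm:main} provides three bounds for $\bc\tr\bbe$ at the same $P_0$. They correspond to model (G) with known shape, model (G) with unknown shape, and model (D).

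\begin{proposition}\label{prop:gamma}
\begin{itemize}
\item[a)] If $\sqrt n\,\epsilon_n\to0$, the three bounds are asymptotically equivalent to
\[
z_\alpha\big\{\bc\tr(\esp\,\widetilde\bx\widetilde\bx\tr)^{-1}\bc\,/\,(n\,\esp S^2)\big\}^{1/2}.
\]
\item[b)] If $\widetilde\bx$ and $-\widetilde\bx$ have the same law given $t$, the three bounds are equal for all $n$ and $\epsilon_n$.
\item[c)] Under the symmetry in b), let $p=1$, $\bc=1$ and $\epsilon_n>0$. For $k>0$, put $g_k=\widetilde xS-a_k(\widetilde x)$, where $a_k(\widetilde x)$ is determined by $\esp([g_k]_k\,|\,\widetilde x)=0$. There is a $k>0$ such that
\begin{equation}\label{eq:k}
z_\alpha\,\esp(|g_k|-k)_+=\sqrt n\,\epsilon_n\,\big\|[g_k]_k\big\|_2 .
\end{equation}
For this $k$, a multiple of $[g_k]_k$ is optimal and $R_n=z_\alpha/(\sqrt n\,\|[g_k]_k\|_2)$.
\end{itemize}
\end{proposition}

Thus, for conditionally symmetric carriers, an interval valid for every error law is asymptotically as short as one tailored to the true law, for any $\epsilon_n\to0$.

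The optimal score clips the residual and the carrier jointly, and it measures leverage relative to $t$. By contrast, linearizing the estimating equations of a loss weighted by $w(\bx)$, as in Boente \textsl{et al.} (2018), leads for $p=1$ to influence functions of the form
\begin{equation}\label{eq:mallows}
\psi=w(x)\,\Psi(u)\,\{x-h(t)\},\qquad w\ge0\text{ bounded}.
\end{equation}
No choice of $w$ and $\Psi$ keeps this form within a fixed factor of the optimum.

\begin{proposition}\label{prop:mallows}
Let $p=1$, $\bc=1$ and $x=Lt+\widetilde x$, where $L>0$ and $t,\widetilde x$ are independent standard normal variables. Then $R_n$ does not depend on $L$, whereas every influence function of the form \eqref{eq:mallows} satisfies $\osc(\psi)\ge\sqrt{2\pi}\,L/\esp|S|$.
\end{proposition}

\section{Final comments}\label{final}

Under the assumptions of Theorem \ref{thm:main}, the Huber bound for a regression coefficient survives the presence of an unknown monotone function, and it can be attained together with finite--sample coverage. The proof uses monotonicity twice. It confines the damage that outliers cause to the nonparametric component to a vanishing fraction of the design, which can be left out. It also bounds the total variation of that component, so that balancing the scores over short runs of observations removes the need to estimate the law of $\bx$ given $t$. The second idea is related to the differencing estimator of Yatchew (1997).

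The results have limits. An upper bound $\epsilon_n$ for the contamination must be supplied, and the outliers may not be chosen after inspecting the good observations. Optimality is proved for $\epsilon_n\to0$ and for equal one--sided error probabilities. Finally, we prove attainability but do not provide an algorithm. Although \eqref{eq:L} is convex, its evaluation requires maximizing over $\itK_n$. The tuning sequences were chosen for the proofs, and we have made no numerical study.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix A: Influence functions and the lower bound}

Let $D_M=\{(\bx,t):\|\bx\|\le M,\ |\eta_0(t)|\le M\}$. Call $\psi\in\itH$ \textsl{tame} if it is bounded and vanishes outside some $D_M$. In model (D) we regard $\psi$ as a function of $(r,\bx,t)$, and we require in addition that it be $C^2$ in $r$ with $|\partial_r\psi|+|\partial_r^2\psi|\le C\varphi'(r)$.

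In model (G), write $\omega=(v,\kappa)$. By \textbf{C1}, the map $\omega\mapsto f(\cdot\,;\omega)$ into $L_1(\mu)$ is $C^2$ and injective, with injective derivative. It is therefore bi--Lipschitz on compact sets. If $S_\omega$ is the score for $v$ at $\omega$, the function
\[
\chi_\omega=\frac{\operatorname{sign}S_\omega-\esp_\omega\operatorname{sign}S_\omega}{\esp_\omega|S_\omega|}
\]
satisfies $\esp_\omega\chi_\omega=0$ and $\esp_\omega(\chi_\omega S_\omega)=1$. It is bounded uniformly for $\omega$ in a compact set.

\subsection{Approximation by tame functions}

\begin{lemma}\label{lem:tame}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
\item[a)] For every vector $\ba$, the set $\itH_{\ba}$ contains a tame function.
\item[b)] Given $\psi\in\itH_{\bc}$ and $\zeta>0$, there is a tame $\psi'\in\itH_{\bc}$ with $\|\psi'-\psi\|_2\le\zeta$ and $\osc(\psi')\le\osc(\psi)+\zeta$.
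\item[c)] The function $R(a,b)=\inf_{\psi\in\itH_{\bc}}\{a\|\psi\|_2+b\osc(\psi)/2\}$ is finite and continuous on $[0,\infty)^2$, and positive away from the origin.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that, for any small $\zeta>0$, every $\psi\in\itH$ is an $L_2$ limit of tame functions whose oscillation is at most $\osc(\psi)+C\zeta$. Note that $0$ lies between the essential infimum and supremum of $\psi$.

\textsl{Model (G).} The sets $T_j=\{t:|\eta_0(t)|\le j,\ \prob(\|\bx\|\le j|t)\ge1/2\}$ increase to a set of full measure. Multiplication by $\ind\{t\in T_j\}$ preserves $\itH$, so we may assume that $\psi$ vanishes outside one $T_j$. With $\chi$ evaluated at $(\bx\tr\bbe_0+\eta_0(t),\kappa_0)$, the function
\[
\chi^\circ=\chi\,\ind\{\|\bx\|\le j,\ t\in T_j\}/\prob(\|\bx\|\le j|t)
\]
is bounded and centred given $(\bx,t)$, and $\esp(\chi^\circ S|t)=1$ on $T_j$. For $K\ge j$ put
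\[
a_K=\esp([\psi]_K|\bx,t),\qquad \psi_K=([\psi]_K-a_K)\,\ind\{\|\bx\|\le K,\ |a_K|\le\zeta\},\qquad e_K=\esp(\psi_KS|t).
\]
As $K\to\infty$, $\psi_K\to\psi$ in $L_2$, and hence $e_K\to0$ in $L_1$. The functions
\[
(\psi_K-e_K\chi^\circ)\,\ind\{|e_K|\,\|\chi^\circ\|_\infty\le\zeta\}
\]
are tame, converge to $\psi$ in $L_2$, and have oscillation at most $\osc(\psi)+4\zeta$.

\textsl{Model (D).} Since $r$ and $\bx$ are independent given $t$, the projection onto $\itH$ is the double centring $g-\esp(g|\bx,t)-\esp(g|r,t)+\esp(g|t)$. If $\psi$ is unbounded there is no constraint on the oscillation, and the projections of $[\psi]_K$ are bounded and converge to $\psi$. So we may assume that $\psi$ is bounded.

Let $\psi_K$ be the convolution in $r$ of $\psi\,\ind\{|r|\le K\}$ with a standard mollifier of width $1/K$. Its range lies within that of $\psi$, and $\psi_K\to\psi$ almost everywhere. Because $f_0>0$, we have $\int\psi_K(r,\bx,t)\,G_0(d\bx|t)=0$ for all $r$ and almost all $t$. Let
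\[
A_K=\{\|\bx\|\le K,\ |\esp(\psi_K|\bx,t)|\le\zeta\},\qquad T_K=\{t:|\eta_0(t)|\le K,\ G_0(A_K|t)\ge1-\zeta\}.
\]
Both have probability tending to one. On $A_K\cap\{t\in T_K\}$, doubly centre $\psi_K$ using the law $G_0(\cdot|t,A_K)$ for $\bx$. Elsewhere set it to zero. The result is tame. The three centring terms are bounded by $C\zeta$ and tend to zero in probability, which proves the claim.

a) Given $\ba\ne\mathbf0$, let $\psi_{\ba}=\ba\tr\sco-h(t)S$ with $h=\esp(S\,\ba\tr\sco|t)/\esp(S^2|t)$. In both models $\psi_{\ba}\in\itH$ and $\esp(\psi_{\ba}\,\ba\tr\sco)=\|\psi_{\ba}\|_2^2$. This is positive by \textbf{C0} and the nonsingularity of the information. So $\psi\mapsto\esp(\psi\sco)$ maps $\itH$ onto $\real^{p+q}$. It then also maps the dense subspace of tame functions onto $\real^{p+q}$.

b) Fix tame functions $\psi^{(j)}\in\itH_{\be_j}$, where the $\be_j$ are the coordinate vectors. Approximate $\psi$ as above, and restore the equation $\esp(\psi\sco)=\bc$ by adding a combination of the $\psi^{(j)}$. Its coefficients tend to zero.

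c) By b), $R$ is an infimum of finite linear functions, so it is upper semicontinuous. It is monotone and positively homogeneous, which gives lower semicontinuity. Positivity follows from $\osc(\psi)\ge\|\psi\|_2\ge\|\bc\|/(\esp\|\sco\|^2)^{1/2}$.
\end{proof}

In proving either part of Theorem \ref{thm:main}, we may pass to a subsequence along which
\begin{equation}\label{eq:ab}
\frac{z_\alpha}{\sqrt n\,\delta_n}\to a,\qquad \frac{\epsilon_n}{\delta_n}\to b,\qquad\text{and hence}\qquad \frac{R_n}{\delta_n}\to R=R(a,b)>0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main} b)}

We construct least favourable pairs by duality, as in the parametric theory of Huber--Carol (1970) and Rieder (1980, 1994). The additional task is to respect the order constraint.

Let $\itT$ be the linear space of functions $\ba\tr\sco+S_h+g_0(\bx,t)$, where $\bc\tr\ba=0$, $g_0$ is bounded with mean zero, and $h=\sum_jh_j\ind\{t>\tau_j\}$ is a finite sum. In model (G) the $h_j$ are constants and $S_h=hS$. In model (D) they are $C_c^\infty$ functions of $r$ and $S_h=hS-\partial_rh$.

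We claim that a centred $\psi\in L_2(P_0)$ orthogonal to $\itT$ lies in $\itH$, with $\esp(\psi\sco)$ parallel to $\bc$. Only the identity $\bar\psi:=\esp(\psi|r,t)=0$ in model (D) needs an argument. Write $f_t=f_0(\cdot-\eta_0(t))$. For almost every $t$, orthogonality gives $\int\bar\psi\,(hf_t)'\,dr=0$ for a countable dense family of $h\in C_c^\infty$. By approximation, the same holds for all compactly supported $h$ in the Sobolev space $H^1$. As $f_t$ is positive and locally in $H^1$, we may take $h=g/f_t$ with $g\in C_c^\infty$. Hence $\bar\psi$ is constant in $r$, and it equals $\esp(\psi|t)=0$.

Fix $\lambda<\lambda_1<\lambda_2<1$. Put $a'=\lambda_2a$ if $a>0$, and $a'=(1-\lambda_2)/2$ if $a=0$. Among the centred functions in $L_2(P_0)$, consider the open convex set
\[
\itT+\{g_1:\|g_1\|_2<a'\}+\{g_2\text{ bounded}:\ \esp|g_2|\le\lambda_2b\}.
\]
It contains $\lambda_1R\,\bc\tr\sco/\|\bc\|^2$. Otherwise, separation would give a centred $\psi\ne0$, orthogonal to $\itT$, with
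\[
\lambda_1R\;\esp(\psi\,\bc\tr\sco)/\|\bc\|^2\ge a'\|\psi\|_2+\lambda_2b\osc(\psi)/2 .
\]
A positive multiple of $\psi$ would then lie in $\itH_{\bc}$, giving the contradiction $\lambda_1R\ge\lambda_2R$. Thus there are $\ba,h,g_0,g_1,g_2$ such that
\[
\ba\tr\sco+S_h+g_0=g_1+g_2,\qquad \bc\tr\ba=\lambda_1R,\qquad \|g_1\|_2<a',\qquad \esp|g_2|\le\lambda_2b .
\]

Let $\bar h(t)=\sum_j\|h_j\|_\infty\ind\{t>\tau_j\}$, so that both $\bar h+h$ and $\bar h-h$ are nondecreasing in $t$. For small $\delta>0$, let $P^\pm_\delta$ have parameter $\bxi_0\pm\delta\ba$ and design $(1\pm\delta g_0)\,dG_0$. In model (G) take $\eta=\eta_0+\delta(\bar h\pm h)$. In model (D) replace $r$ by $r+\delta(\bar h\pm h)$. This map is nondecreasing in both $r$ and $t$, so it preserves the stochastic order. Hence $P^\pm_{\delta_n}\in\itU(\gamma_n)$ for large $n$.

Both paths are differentiable in quadratic mean, with scores $\bar hS\pm(g_1+g_2)$. Given $(\bx,t)$, this follows from \textbf{C1} in model (G), and from $f_0^{1/2}\in H^1$ and the change of variables formula in model (D). The conditional difference quotients are dominated in $L_2$ by \textbf{C3} or \textbf{C4}.

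\textsl{Case $a=0$.} Here $b=1$. The total variation distance between $P^+_{\delta_n}$ and $P^-_{\delta_n}$ is
\[
\delta_n\esp|g_1+g_2|+o(\delta_n)\le\delta_n\{a'+\lambda_2+o(1)\}\le\epsilon_n
\]
for large $n$. Their neighbourhoods therefore share a law $Q_n^+=Q_n^-$, and the two error probabilities of any test add up to one.

\textsl{Case $a>0$.} Let $g_2^+$ and $g_2^-$ be the positive and negative parts of $g_2$, with $g_2\equiv0$ if $b=0$. Define $dQ_n^\pm$ to be proportional to $(1+2\delta_ng_2^\mp)\,dP^\pm_{\delta_n}$. The normalizing constant is $1+\delta_n\esp|g_2|\{1+o(1)\}\le1+\epsilon_n$, so $Q^\pm_n\in\itN(P^\pm_{\delta_n})$. These laws lie on differentiable paths with scores
\[
\bar hS\pm g_1+|g_2|-\esp|g_2| .
\]
Since $\sqrt n\,\delta_n\to z_\alpha/a$, local asymptotic normality applies (van der Vaart, 1998, Theorem 7.2 and Lemma 25.14). Testing $Q_n^-$ against $Q_n^+$ is thus asymptotically a normal shift problem of size $2\|g_1\|_2z_\alpha/a\le2\lambda_2z_\alpha$. The two error probabilities add up to at least $2\Phi(-\lambda_2z_\alpha)-o(1)$.

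In both cases the two target values are $\bc\tr\bxi_0\pm\lambda_1R\delta_n$, and $\lambda_1R\delta_n>\lambda R_n$ eventually. Apply the bound on the errors to the test $\ind\{T_n\ge\bc\tr\bxi_0\}$, and let $\lambda_2\downarrow\lambda$. \qed

\subsection{Proofs of Propositions \ref{prop:gamma} and \ref{prop:mallows}}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
The three sets of influence functions are nested. The one for model (D) is the smallest, and the one for known shape is the largest. Every member of the largest satisfies $\esp(\psi S\widetilde\bx)=\bc$.

a) The function of least norm under this constraint is $\bc\tr(\esp\,\widetilde\bx\widetilde\bx\tr)^{-1}\widetilde\bx\,S/\esp S^2$. It belongs to the smallest set. Now use Lemma \ref{lem:tame} c).

b) Write a member of the largest set as $\psi(u,\widetilde\bx,t)$. Its odd part $\{\psi(u,\widetilde\bx,t)-\psi(u,-\widetilde\bx,t)\}/2$ belongs to the smallest set. Neither its norm nor its oscillation exceeds that of $\psi$.

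c) The support of $S$ is an interval, so $a_k(\widetilde x)$ is unique, odd in $\widetilde x$ and continuous in $k$. Markov's inequality gives $|a_k(\widetilde x)|\le4|\widetilde x|\,\esp|S|$. Hence both sides of \eqref{eq:k} are continuous in $k$. As $k\to0$ only the right side tends to zero, and as $k\to\infty$ only the left side does. So a root exists. The law of $g_k$ is symmetric, and therefore every influence function satisfies
\[
1=\esp(\psi g_k)\le\|\psi\|_2\|[g_k]_k\|_2+\frac{\osc(\psi)}2\,\esp(|g_k|-k)_+
=\frac{\sqrt n\,\|[g_k]_k\|_2}{z_\alpha}\Big\{\frac{z_\alpha}{\sqrt n}\|\psi\|_2+\frac{\epsilon_n}2\osc(\psi)\Big\}.
\]
The function $[g_k]_k/\esp(g_k[g_k]_k)$ is odd in $\widetilde x$ and centred given $(x,t)$. It is thus an influence function, and it gives equality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mallows}]
Expressed in $(u,\widetilde x,t)$, the constraints on $\psi$ do not involve $L$. This proves the first claim.

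For $\psi$ as in \eqref{eq:mallows}, the constraints force $h(t)=\esp\{w(x)x|t\}/\esp\{w(x)|t\}$ and
\[
1=\esp(\Psi S)\;\esp\big[w(x)\{x-h(t)\}^2\big].
\]
Let $V$ be the length of the smallest interval that essentially supports $w$. The value $h(t)$ is the mean of the density proportional to $w(x)\exp(Ltx-x^2/2)$, so it approaches the two ends of that interval as $t\to\pm\infty$. Therefore $\osc(\psi)\ge\osc(\Psi)\|w\|_\infty V/2$, and we may assume $V<\infty$.

Given $\widetilde x$, the density of $x$ is at most $1/(\sqrt{2\pi}L)$. Since $h(t)$ minimizes the conditional weighted squared error,
\[
\esp\big[w(x)\{x-h(t)\}^2\big]\le\esp\{w(x)\widetilde x^2\}\le\|w\|_\infty V/(\sqrt{2\pi}L).
\]
Finally, $|\esp(\Psi S)|\le\osc(\Psi)\,\esp|S|/2$. Combining these bounds gives the result.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section{Appendix B: Properties of the intervals}

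Generate each observation from $H$ with probability $\epsilon_n$, and from $P$ otherwise. Let $O^*$ be the set of indices of the first kind, and call the other indices \textsl{clean}. Let $\itE$ be the event that $|O^*|\le m_n$ and that all the inequalities \eqref{eq:K} hold at the true parameter with $O=O^*$.

Given the covariates, $\itP$, $O^*$ and the outlying responses, the clean responses are independent and follow the model. Hoeffding's inequality then gives
\begin{equation}\label{eq:E}
\prob_Q(\itE^c)\le\alpha_n+2n^3|\itG_n|e^{-\lambda_n/2}=2\alpha_n .
\end{equation}

\subsection{Proof of Theorem \ref{thm:cover}}

Let $X$ be a sum of independent centred variables, each bounded in absolute value by $b$, with $\var X=\sigma^2\le s^2$. We claim that, for $0<a<1/2$,
\begin{equation}\label{eq:BE}
\prob(X>z_as+3a^{-3/2}b)\le a .
\end{equation}
We may assume $\sigma>0$. If $b/\sigma>a/2$, use Chebyshev's inequality. Otherwise, the Berry--Esseen theorem, whose constant is below one (van Beek, 1972), shows that the distribution function of $X/\sigma$ is within $b/\sigma$ of $\Phi$. Hence $\prob(X>\sigma z_{a-b/\sigma})\le a$. The concavity of $a\mapsto\Phi'(z_a)$ gives $\Phi'(z_{a/2})\ge a/\sqrt{2\pi}$. So $z_{a-b/\sigma}\le z_a+3b/(a\sigma)$, and \eqref{eq:BE} follows.

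Now condition also on the pilot responses. This fixes $\itE$, $\itK_n$, $T_0$ and the $\psi_i$. On $\itE$ the true $\theta$ belongs to $\itK_n$, and so
\[
T-\bc\tr\bxi\le B+m_nb^++\sum_{i\notin\itP\cup O^*}\{\psi_i(y_i)-\esp_\theta\psi_i(y_i)\}.
\]
By \eqref{eq:BE} with $b=b^++b^-$, the conditional probability that $\widehat T_n-\bc\tr\bxi>\itL_n$ is at most $\alpha'$. Adding \eqref{eq:E} gives the first assertion. The second is symmetric. \qed

\subsection{Proof of Theorem \ref{thm:main} a)}

It suffices to treat arbitrary sequences $P_n\in\itU(\gamma_n)$ and $Q_n\in\itN(P_n)$ along which \eqref{eq:ab} holds. We mark the parameters of $P_n$ with an asterisk and write $\delta=\delta_n$. Since $\itL_n$ minimizes \eqref{eq:L} up to $1/n$, we need only exhibit one good choice of scores. That choice may depend on $P_0$, $P_n$ and $O^*$.

By Lemma \ref{lem:tame}, fix tame functions $\psi^{(j)}\in\itH_{\be_j}$, $1\le j\le p+q$, and a tame $\psi^{(0)}\in\itH_{\bc}$ with
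\begin{equation}\label{eq:psi0}
a\|\psi^{(0)}\|_2+b\osc(\psi^{(0)})/2<\lambda R .
\end{equation}
After changes on null sets, each of them lies everywhere between its essential bounds. Fix an integer $M$ such that they all vanish outside $D_M$. Constants $C,c>0$ may depend on these objects, but not on $n$ or on $\theta\in\itK_n$.

Let $\itI$ be the set of clean indices with $(\bx_i,t_i)\in D_M$. Then $|\itI|/n\to G_0(D_M)>0$ in probability. Let $\itF$ be the $\sigma$--field generated by the $t_i$, the sets $\itI$, $\itP$, $O^*$, and the outlying observations. Given $\itF$, the $\bx_i$ with $i\in\itI$ are independent. Their laws have densities $1+O(\gamma_n)$ with respect to $G_0(\cdot|t_i,D_M)$.

We measure the monotone component by absolute differences in model (G), and by
\[
d(F,F')=\int|F-F'|\,\varphi'
\]
in model (D). Accordingly, put $d_i=|\eta(t_i)-\eta^*(t_i)|$ or $d_i=d(F_{t_i},F^*_{t_i})$. The \textsl{increment} of a monotone component over a set of indices is the distance between its values at the first and last of them. Increments add along consecutive stretches. In model (D) their total is at most one, and integration by parts gives
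\begin{equation}\label{eq:ibp}
\Big|\int g\,d(F-F')\Big|\le C\,d(F,F')\qquad\text{whenever }|g'|\le C\varphi' .
\end{equation}

The next lemma is the main step. It shows that the squared error is $o(\delta)$ once a vanishing fraction of the design has been removed.

\begin{lemma}\label{lem:local}
There is an $\itF$--measurable set $\itJ\subset\itI$ with $|\itI\setminus\itJ|=o(n)$ such that, with probability tending to one, every $\theta\in\itK_n$ satisfies
\[
\|\bxi-\bxi^*\|\le C\delta^{0.54},\qquad \max_{i\in\itJ}d_i\le\delta^{0.2},\qquad \frac1n\sum_{i\in\itJ}d_i^2\le C\delta^{1.08}.
\]
\end{lemma}

\begin{proof}
\textsl{Step 1: cells.} Put $\tau=\delta^{0.54}$ and $k=\lceil n^{0.55}\rceil$. Since $n^{-1/2}\le\delta$, we have
\[
\{\lambda_n/(\pi_nk)\}^{1/2}\le C\tau,\qquad k/n\le C\delta^{0.9}.
\]
Split $\itI$ into cells $\Gamma$ of between $k$ and $2k$ consecutive members. By Chernoff's bound, with probability tending to one every cell has between $\pi_nk/2$ and $4\pi_nk$ pilot members. Let $\ave_\Gamma$ denote the average over those members, and let $\Sigma_\Gamma$ be the empirical covariance matrix of their carriers.

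The matrix $\esp\{\cov(\bx|t,D_M)\,\ind_{D_M}\}$ is positive definite. Indeed, if $\ba\tr\bx=h(t)$ on $D_M$, then for $j\le p$
\[
a_j=\esp(\psi^{(j)}S\,\ba\tr\bx)=\esp\{h(t)\,\esp(\psi^{(j)}S|t)\}=0 .
\]
Given $\itF$, the $\Sigma_\Gamma$ are independent and bounded, with $\esp(\Sigma_\Gamma|\itF)\succeq\frac12\ave_\Gamma\cov(\bx_i|\itF)$. By the law of large numbers, with probability tending to one the mean of the $\Sigma_\Gamma$ over the cells has smallest eigenvalue at least $c$. From now on we work on these events and on $\itE$, with $|\itI|\ge cn$.

Fix $\theta\in\itK_n$, with deleted set $O$. Each cell is the clean part of a window $W_\Gamma$, and these windows are disjoint. Let $m_\Gamma=|W_\Gamma\cap(O\cup O^*)|$. Subtracting \eqref{eq:K} at $\theta$ and at $\theta^*$ gives
\[
\Big|\sum_{i\in\Gamma\cap\itP}(\esp_\theta-\esp_{\theta^*})g(y_i,\bx_i)\Big|\le2\sqrt{\lambda_n(|\Gamma\cap\itP|+m_\Gamma)}+2m_\Gamma .
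\]
Therefore, with $e_\Gamma=m_\Gamma/(\pi_nk)$,
\begin{equation}\label{eq:cell}
\big|\ave_\Gamma(\esp_\theta-\esp_{\theta^*})g(y_i,\bx_i)\big|\le C(\tau+e_\Gamma)\qquad\text{for all }g\in\itG_n .
\end{equation}
Since $\sum m_\Gamma\le2m_n$, the mean of the $e_\Gamma$ is at most $C\delta^{0.99}$ by \eqref{eq:mn}.

Write $\bbe-\bbe^*=\Delta\,\be$ with $\Delta\ge0$ and $\|\be\|=1$. In Steps 2 and 3 we find numbers $b_\Gamma\ge0$, with mean at most $C\delta^{0.9}$, such that for every cell
\begin{align}
\Delta\,\be\tr\Sigma_\Gamma\be+\|\kappa-\kappa^*\|&\le C(\tau+b_\Gamma),\label{eq:one}\\
\max_{i\in\Gamma}\min(d_i,1)&\le C(\tau+b_\Gamma+\Delta).\label{eq:two}
\end{align}

\textsl{Step 2: model (G).} By \textbf{C2} and the compactness of $\Xi$, there is an $M'$ with the following property. If $\eta>M'$ throughout a cell, or $\eta<-M'$ throughout it, then the left side of \eqref{eq:cell} with $g=\ind\{y\in A\}$ is at least $c$. For large $n$, such a cell has $e_\Gamma$ bounded away from zero. By monotonicity, at most two other cells contain a point where $|\eta|>M'$. Set $b_\Gamma=1$ for all these cells. Then \eqref{eq:one} and \eqref{eq:two} hold trivially for them.

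On each remaining cell $|\eta|\le M'$. There, let $b_\Gamma$ be $e_\Gamma$ plus the increments of $\eta$ and $\eta^*$ over $\Gamma$. These increments have a bounded sum, so the mean of all the $b_\Gamma$ is at most $C(\delta^{0.99}+k/n)\le C\delta^{0.9}$.

Take one of the remaining cells, with first index $l$. Choose net points within $1/n$ of $(\bxi,\eta(t_l))$ and of $(\bxi^*,\eta^*(t_l))$, and let $g$ be the corresponding indicator in $\itG_n$. At each $\bx_i$, the difference of the expectations of $g$ under the two net points is the total variation distance between the two laws. By the bi--Lipschitz property, replacing the net points by $\theta$ and $\theta^*$ costs $O(b_\Gamma+1/n)$, and \eqref{eq:cell} yields
\[
\ave_\Gamma\big|\Delta\,\be\tr\bx_i+\eta(t_i)-\eta^*(t_i)\big|+\|\kappa-\kappa^*\|\le C(\tau+b_\Gamma).
\]
The function $\eta-\eta^*$ varies by at most $b_\Gamma$ on $\Gamma$, so \eqref{eq:two} follows. Taking the empirical covariance with the bounded variable $\be\tr\bx_i$ gives \eqref{eq:one}.

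\textsl{Step 3: model (D).} Let $b_\Gamma$ be $e_\Gamma$ plus the increments of $(F_t)$ and $(F_t^*)$ over $\Gamma$. Its mean is at most $C\delta^{0.9}$. Take a net point $\bb$ within $1/n$ of $\bbe$. By linearity, \eqref{eq:cell} applies to
\[
g(y,\bx)=\be\tr(\bx-\ave_\Gamma\bx_i)\,\varphi(y-\bx\tr\bb).
\]
Let $l$ be the first index of $\Gamma$. By \eqref{eq:ibp}, up to errors $O(b_\Gamma+1/n)$,
\[
\esp_\theta\,\varphi(y_i-\bx_i\tr\bb)=\int\varphi\,dF_{t_l},\qquad
\esp_{\theta^*}\varphi(y_i-\bx_i\tr\bb)=\Lambda(\Delta\,\be\tr\bx_i),
\]
where $\Lambda(s)=\int\varphi(r-s)\,dF^*_{t_l}(r)$. The first expression does not depend on $i$. The laws $F^*_{t_l}$ are tight, so $\Lambda'\le-c$ on the relevant bounded range. The empirical covariance of $\be\tr\bx_i$ and $\Lambda(\Delta\,\be\tr\bx_i)$ is therefore at most $-c\,\Delta\,\be\tr\Sigma_\Gamma\be$. This proves \eqref{eq:one}.

Next take $\bb$ within $1/n$ of $\bbe^*$, and apply \eqref{eq:cell} to the indicators $\ind\{y-\bx\tr\bb\le a\}$. Put $\bar F=\ave_\Gamma F_{t_i}$, $\bar F^*=\ave_\Gamma F^*_{t_i}$ and $h=C(\Delta+1/n)$. For all $|a|\le n/2$ we obtain
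\[
\bar F^*(a-h)-C(\tau+e_\Gamma)\le\bar F(a)\le\bar F^*(a+h)+C(\tau+e_\Gamma).
\]
Integration gives $d(\bar F,\bar F^*)\le C(\tau+e_\Gamma+\Delta)$. Since $d_i\le d(\bar F,\bar F^*)+b_\Gamma$, \eqref{eq:two} follows.

\textsl{Step 4: trimming.} Averaging \eqref{eq:one} over the cells gives $\|\bxi-\bxi^*\|\le C\tau$. Then \eqref{eq:two} gives
\begin{equation}\label{eq:L1}
\sum_{i\in\itI}\min(d_i,1)\le Cn\delta^{0.54}.
\end{equation}
Let $N=\lceil n\delta^{0.3}\rceil$. Define $\itJ$ as the set of $i\in\itI$ that have $N$ predecessors and $N$ successors in $\itI$, and for which the true monotone component has increment at most $\delta^{0.2}/4$ over these $2N+1$ indices. The sum of all such increments is at most $CN$. Hence $|\itI\setminus\itJ|\le CN\delta^{-0.2}=o(n)$.

Suppose that $d_i>\delta^{0.2}$ for some $i\in\itJ$. We claim that $d_j\ge\delta^{0.2}/4$ for all its $N$ successors or for all its $N$ predecessors. In model (G) this is immediate from monotonicity. In model (D), either the positive or the negative part of $F^*_{t_i}-F_{t_i}$ has $\varphi'$--integral above $\delta^{0.2}/2$. In the first case use $F_{t_j}\le F_{t_i}$ for successors, and in the second use $F_{t_j}\ge F_{t_i}$ for predecessors. The sum in \eqref{eq:L1} is then at least $n\delta^{0.5}/4$, which is impossible for large $n$.

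Thus $d_i\le\min\{\delta^{0.2},C(\tau+b_\Gamma)\}$ for $i\in\itJ\cap\Gamma$. It follows that $d_i^2\le C(\tau^2+\delta^{0.2}b_\Gamma)$. Summing over $i\in\itJ$ gives the bound $Cn(\delta^{1.08}+\delta^{1.1})$.
\end{proof}

Let $\itJ'=\itJ\setminus\itP$. Since $\pi_n\to0$, we have $|\itI\setminus\itJ'|=o_\prob(n)$.

\begin{lemma}\label{lem:scores}
Let $\psi$ be one of $\psi^{(0)},\dots,\psi^{(p+q)}$. There are functions $\phi_i$, $i\in\itJ'$, and a vector $\bJ=\esp(\psi\sco)+o_\prob(1)$ such that the following hold uniformly in $\theta\in\itK_n$ and $i\in\itJ'$.
\begin{itemize}
\item[a)] $\inf\psi-o_\prob(1)\le\phi_i\le\sup\psi+o_\prob(1)$ and $\esp_\theta\phi_i(y_i)=o_\prob(1)$.
\item[b)] $n^{-1}\sum_{i\in\itJ'}\esp_\theta\phi_i^2(y_i)=\|\psi\|_2^2+o_\prob(1)$.
\item[c)] $n^{-1}\sum_{i\in\itJ'}\esp_\theta\phi_i(y_i)=\bJ\tr(\bxi-\bxi^*)+o_\prob(\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
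Split $\itJ'$ into runs of between $\ell=\lceil n^{1/4}\rceil$ and $2\ell$ consecutive members. The runs are $\itF$--measurable. A bar denotes the average over the run containing $i$. For a fixed bounded function $g$ that vanishes outside $D_M$, the law of large numbers gives
\begin{equation}\label{eq:lln}
n^{-1}\sum_{i\in\itJ'}g(\bx_i,t_i)=\esp g+o_\prob(1).
\end{equation}

\textsl{Model (G).} Let $\omega_i^*=(\bx_i\tr\bbe^*+\eta^*(t_i),\kappa^*)$. Let $S^*$ and $\sco^*$ be the scores at this value, and put $a_i=\esp_{\theta^*}\{\psi(y_i,\bx_i,t_i)S^*\}$. Given $\itF$, the $a_i$ are independent and bounded. Their conditional means are $O(\gamma_n)$, because $\esp(\psi S|t)=0$ and $\psi$ vanishes outside $D_M$. Hoeffding's inequality and a union bound give $\max_i|\bar a_i|=o_\prob(1)$. Define
\[
\phi_i(y)=\psi(y,\bx_i,t_i)-\esp_{\theta^*}\psi(y_i,\bx_i,t_i)-\bar a_i\,\chi_{\omega_i^*}(y),\qquad
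\bJ=\frac1n\sum_{i\in\itJ'}\esp_{\theta^*}(\phi_i\sco^*).
\]
Both corrections to $\psi$ are uniformly $o_\prob(1)$. By Lemma \ref{lem:local}, the law of $y_i$ under $\theta$ is uniformly within $o_\prob(1)$ in total variation of its conditional law under $P_0$. Together with \eqref{eq:lln}, this gives a), b) and the limit of $\bJ$.

All the parameter values involved lie in a fixed compact set. A Taylor expansion in $L_1(\mu)$ therefore gives
\[
\sum_{i\in\itJ'}\esp_\theta\phi_i=n\bJ\tr(\bxi-\bxi^*)+\sum_{i\in\itJ'}(a_i-\bar a_i)\{\eta(t_i)-\eta^*(t_i)\}
+O\Big(n\|\bxi-\bxi^*\|^2+\sum_{i\in\itJ'}d_i^2\Big).
\]
The numbers $a_i-\bar a_i$ add up to zero on each run, and both $\eta$ and $\eta^*$ are monotone and bounded on $\itJ'$. So the middle term is $O(\ell)=o(n\delta)$. The last term is $O(n\delta^{1.08})$ by Lemma \ref{lem:local}. This proves c).

\textsl{Model (D).} Let $q_i(r)=\psi(r,\bx_i,t_i)$. For each $r$, the conditional means of $q_i(r)$ and $q_i'(r)$ given $\itF$ are $O(\gamma_n)$, because $\esp(\psi|r,t)=0$. Both $q_i$ and $q_i'$ are Lipschitz functions of $\varphi(r)$. Hoeffding's inequality at the points $\varphi^{-1}(j/n)$, $0<j<n$, therefore gives
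\[
\max_i\ \sup_r\ \{|\bar q_i(r)|+|\bar q_i'(r)|\}=o_\prob(1).
\]
Define
\[
\widetilde q_i=q_i-\bar q_i,\qquad \phi_i(y)=\widetilde q_i(y-\bx_i\tr\bbe^*),\qquad \bJ=\frac1n\sum_{i\in\itJ'}\bx_i\int\widetilde q_i'\,dF^*_{t_i}.
\]
By Lemma \ref{lem:local}, \eqref{eq:ibp} and the definition of $\itU(\gamma_n)$, the first two moments of $\phi_i(y_i)$ under $\theta$ differ by a uniform $o_\prob(1)$ from the conditional moments of $\psi$ under $P_0$. With \eqref{eq:lln} this gives a) and b). Likewise $\bJ$ tends to $\esp(\bx\,\partial_r\psi)$, which equals $\esp(\psi\sco)$ by integration by parts.

Next, Taylor's formula and \eqref{eq:ibp} give
\[
\esp_\theta\phi_i=\int\widetilde q_i\,dF_{t_i}+(\bbe-\bbe^*)\tr\bx_i\int\widetilde q_i'\,dF^*_{t_i}
+O\big(\|\bbe-\bbe^*\|^2+\|\bbe-\bbe^*\|\,d_i\big).
\]
The functions $\widetilde q_i$ add up to zero identically on each run. In the sum of the first terms we may thus replace $F_{t_i}$ by $F_{t_i}-F_{t_l}$, where $l$ is the first index of the run. By \eqref{eq:ibp}, that sum is at most $C\ell$ times the total increment of $(F_t)$, so it is $O(\ell)$. The remainders add up to $O(n\delta^{1.08})$. This proves c).
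\end{proof}

We can now finish the proof. Let $\phi_i^{(j)}$ and $\bJ^{(j)}$ be given by Lemma \ref{lem:scores} for $\psi^{(j)}$. In probability, $\bJ^{(0)}\to\bc$ and $\bJ^{(j)}\to\be_j$ for $j\ge1$. Hence, with probability tending to one, there are coefficients $k_j=o_\prob(1)$ with $\bJ^{(0)}+\sum_{j\ge1}k_j\bJ^{(j)}=\bc$. Take
\[
T_0=\bc\tr\bxi^*,\qquad \psi_i=\frac1n\Big(\phi_i^{(0)}+\sum_{j\ge1}k_j\phi_i^{(j)}\Big)\quad\text{for }i\in\itJ',
\]
and $\psi_i=0$ for all other $i$. For this choice, Lemma \ref{lem:scores} gives
\[
B=o_\prob(\delta),\qquad \sqrt n\,s\le\|\psi^{(0)}\|_2+o_\prob(1),\qquad n(b^++b^-)\le\osc(\psi^{(0)})+o_\prob(1).
\]
Using \eqref{eq:mn}, \eqref{eq:ab} and $\alpha'\to\alpha$, we conclude that
\[
\itL_n/\delta_n\le a\|\psi^{(0)}\|_2+b\osc(\psi^{(0)})/2+o_\prob(1).
\]
By \eqref{eq:psi0} and \eqref{eq:ab}, the right side is less than $\lambda R_n/\delta_n$ with probability tending to one. \qed

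\section*{References}
\footnotesize
\begin{description}
\item Armstrong, T. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \textsl{Econometrica}, \textbf{86}, 655--683.
\item Berger, R. and Boos, D. (1994). $P$ values maximized over a confidence set for the nuisance parameter. \textsl{J. Amer. Statist. Assoc.}, \textbf{89}, 1012--1016.
\item Bickel, P. (1984). Robust regression based on infinitesimal neighbourhoods. \textsl{Ann. Statist.}, \textbf{12}, 1349--1368.
\item Boente, G., He, X. and Zhou, J. (2006). Robust estimates in generalized partially linear models. \textsl{Ann. Statist.}, \textbf{34}, 2856--2878.
\item Boente, G., Rodriguez, D. and Vena, P. (2018). Robust estimators in a generalized partly linear regression model under monotony constraints. arXiv:1802.07998.
\item Cheng, G. (2009). Semiparametric additive isotonic regression. \textsl{J. Statist. Plann. Inf.}, \textbf{139}, 1980--1991.
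\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textsl{Econometrics J.}, \textbf{21}, C1--C68.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \textsl{Ann. Statist.}, \textbf{29}, 1--65.
\item Donoho, D. (1994). Statistical estimation and optimal recovery. \textsl{Ann. Statist.}, \textbf{22}, 238--270.
\item Du, J., Sun, Z. and Xie, T. (2013). $M$--estimation for the partially linear regression model under monotonic constraints. \textsl{Statist. Probab. Lett.}, \textbf{83}, 1353--1363.
\item Hore, R., Soloff, J., Barber, R. F. and Samworth, R. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.
\item Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. \textsl{J. Statist. Plann. Inf.}, \textbf{107}, 343--351.
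\item Huber, P. (1968). Robust confidence limits. \textsl{Z. Wahrsch. Verw. Gebiete}, \textbf{10}, 269--278.
\item Huber--Carol, C. (1970). \textsl{\'Etude asymptotique de tests robustes}. Doctoral thesis, ETH Z\"urich.
\item K\"unsch, H., Stefanski, L. and Carroll, R. (1989). Conditionally unbiased bounded--influence estimation in general regression models, with applications to generalized linear models. \textsl{J. Amer. Statist. Assoc.}, \textbf{84}, 460--466.
\item Lu, M. (2010). Spline--based sieve maximum likelihood estimation in the partly linear model under monotonicity constraints. \textsl{J. Multivar. Anal.}, \textbf{101}, 2528--2542.
\item Rieder, H. (1980). Estimates derived from robust tests. \textsl{Ann. Statist.}, \textbf{8}, 106--115.
\item Rieder, H. (1994). \textsl{Robust Asymptotic Statistics}. Springer, New York.
\item Rieder, H. (2014). Neighborhoods as nuisance parameters? Robustness vs. semiparametrics. arXiv:1412.1711.
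\item Romano, J. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \textsl{Ann. Statist.}, \textbf{28}, 756--778.
\item Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \textsl{Ann. Statist.}, \textbf{48}, 1514--1538.
\item Shen, L. Z. (1995). On optimal B--robust influence functions in semiparametric models. \textsl{Ann. Statist.}, \textbf{23}, 968--989.
\item Stefanski, L., Carroll, R. and Ruppert, D. (1986). Optimally bounded score functions for generalized linear models with applications to logistic regression. \textsl{Biometrika}, \textbf{73}, 413--424.
\item Tripathi, G. (2000). Local semiparametric efficiency bounds under shape restrictions. \textsl{Econometric Theory}, \textbf{16}, 729--739.
\item van Beek, P. (1972). An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality. \textsl{Z. Wahrsch. Verw. Gebiete}, \textbf{23}, 187--196.
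\item van der Vaart, A. (1998). \textsl{Asymptotic Statistics}. Cambridge University Press.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \textsl{Economics Letters}, \textbf{57}, 135--143.
\item Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textsl{Ann. Statist.}, \textbf{13}, 768--774.
\end{description}

\end{document}
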